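\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\Ropt}{\mathcal{R}}
\newcommand{\Popt}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{The exact optimal risk of indirect regression\\ with far more responses than observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear regression of $q$ responses on $p$ predictors when the inverse regression has independent random coefficients and the sample size $n$ is much smaller than $q$. In our setting no estimator of the inverse regression's coefficient matrix is asymptotically better than zero. We show that the forward regression can nevertheless be estimated consistently: if the coefficients are not Normal, then $n=q^{\alpha}$ observations and polynomially many predictors suffice for every $\alpha>0$. We find the exact limit of the smallest attainable average model error. It is determined by one cumulant of the coefficient distribution and one entrywise power of the sample covariance matrix of the responses, and a closed-form indirect estimator attains it. The formula gives the necessary and sufficient number of predictors, which jumps at sample sizes of order $q^{1/k}$. Correlated responses, correlated errors, and sparse coefficients are allowed.
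\end{abstract}

\section{Introduction}\label{sec:intro}
In a multivariate response regression, the responses can outnumber the subjects. Let $Y\in\mathbb{R}^q$ be the response and let $X\in\mathbb{R}^p$ be the predictor. Suppose that they are jointly Normal with mean zero, and write their distribution as
\begin{equation}\label{model}
Y\sim N_q(0,\Sigma),\qquad (X\mid Y=y)\sim N_p(\eta_*'y,\Delta).
\end{equation}
Here $\eta_*$ is the $q$ by $p$ coefficient matrix of the inverse regression. The target is the $p$ by $q$ matrix $\beta_*$ for which $E(Y\mid X)=\beta_*'X$. We observe $n$ independent copies of $(X,Y)$, stored in the rows of $\X$ and $\Y$.

\citet{mr15} showed that
\begin{equation}\label{indirect}
\beta_*=\Delta^{-1}\eta_*'(\Sigma^{-1}+\eta_*\Delta^{-1}\eta_*')^{-1},
\end{equation}
and they estimated $\beta_*$ indirectly by substituting shrinkage estimators in \eqref{indirect}. Their aim was to learn a dense forward regression from structure in the inverse regression. Their error bound needs a consistent estimator of $\eta_*$, and they read it as saying that the least accurate of the substituted estimators limits the accuracy of the result. If each predictor depends on $s$ responses, this calls for more than $s$ observations.

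We ask how many observations the forward regression really needs. We use the coefficient model of their sparse simulation study, in which the entries of $\eta_*$ are independent draws from one distribution, and we allow this to be any sub-Gaussian distribution. We take $n=o(s)$. Then nothing of first order can be learned about $\eta_*$, and ridge, reduced rank, principal component and partial least squares regression do no better than predicting zero.

It turns out that predictors can be exchanged for observations, at a rate that we determine exactly. Let $S=\Y'\Y/n$, let $S^{\circ k}$ be its entrywise $k$th power, and let $\kappa_r$ be the $r$th cumulant of the standardized coefficients. Our main result is that the smallest average model error per response, over all estimators of $\beta_*$, is
$$
\frac1q\,E\tr\,(\Sigma^{-1}+\lambda_k S^{\circ k})^{-1}+o(1),
\qquad
\lambda_k=\frac{\kappa_{k+1}^2\,n^k}{k!\,q^{k+1}}\sum_{i,j=1}^p\big[\{(I+\Delta)^{-1}\}_{ij}\big]^{k+1}.
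$$
Roughly, $k$ is the first order for which $\kappa_{k+1}\neq0$ and $n^k$ reaches $q$. For example, with sparse Normal coefficients and $q^{1/3}\ll n\ll s$, consistent estimation is possible if and only if $p\gg q^2s^2/n^3$. Sparsity is not needed: every fixed non-Normal coefficient distribution permits consistent estimation from $q^\alpha$ observations, for any $\alpha>0$, once $p$ exceeds an explicit power of $q$. For Normal coefficients, no number of predictors helps.

\section{A cumulant-based indirect estimator of $\beta_*$}
\subsection{Risk definition}
Let $\eta_*=q^{-1/2}A$, where the entries $a_{lj}$ of $A$ are independent draws from a distribution $\nu$ with mean zero and variance one. Given $\eta_*$, the data follow \eqref{model}. With this scaling, the signal and the error in each predictor have variances of the same order. We evaluate an estimator by its average model error per response,
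$$
R(\hat\beta)=q^{-1}E\|\Sigma_{*XX}^{1/2}(\hat\beta-\beta_*)\|_F^2,\qquad \Ropt=\inf_{\hat\beta}R(\hat\beta),
$$
where $\Sigma_{*XX}=\eta_*'\Sigma\eta_*+\Delta$ and the expectation is over $\eta_*$ and the data. The infimum is over all estimators, including those that use $\nu$, $\Sigma$ and $\Delta$. The best estimator turns out to be an indirect one.

\begin{prop}\label{prop:bayes}
Let $\bar\eta=E(\eta_*\mid\X,\Y)$ and $\bar\Delta=\Delta+E\{(\eta_*-\bar\eta)'\Sigma(\eta_*-\bar\eta)\mid\X,\Y\}$. Then $\Ropt$ is attained by
$$
\bar\beta=\bar\Delta^{-1}\bar\eta'(\Sigma^{-1}+\bar\eta\bar\Delta^{-1}\bar\eta')^{-1}.
$$
\end{prop}
All proofs are in Appendix \ref{proofs}. The estimator $\bar\beta$ involves high-dimensional posterior integrals, so we construct a closed-form substitute.

\subsection{Estimator definition}\label{sec:def}
Let $\Theta=(I+\Delta)^{-1}$ and form the $q$ by $p$ matrix of marginal association scores
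$$
(x_{lj})=n^{-1/2}\,\Y'\X\Theta .
$$
Fix an integer $k\geq1$. The $k$th Appell polynomial of a random variable $\xi$ is the $k$th derivative of $e^{tx}/Ee^{t\xi}$ with respect to $t$ at $t=0$. It is monic in $x$, and its coefficients are polynomials in the first $k$ cumulants of $\xi$. If $\xi\sim N(0,\omega)$, it is the Hermite polynomial $H_k(x;\omega)$.

Let $w_{lj}$ be the $k$th Appell polynomial of the conditional distribution of $x_{lj}$ given $\Y$, evaluated at $x_{lj}$, and let $W=(w_{lj})$. This distribution has mean zero and variance $v_{lj}=(n/q)(S^2)_{ll}(\Theta^2)_{jj}+S_{ll}(\Theta\Delta\Theta)_{jj}$. For $r\geq3$, its $r$th cumulant is $\kappa_r(n/q)^{r/2}(\sum_m S_{lm}^r)(\sum_i\Theta_{ji}^r)$. For instance, $w_{lj}=x_{lj}^2-v_{lj}$ when $k=2$, and $w_{lj}=x_{lj}^3-3v_{lj}x_{lj}$ when $k=3$ and $\nu$ is symmetric. Define
$$
p_k=\sum_{i,j=1}^p\Theta_{ij}^{k+1},\qquad
\phi=\frac{\kappa_{k+1}}{k!}\Big(\frac nq\Big)^{k/2},\qquad
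\lambda_k=\frac{k!\,\phi^2p_k}{q}=\frac{\kappa_{k+1}^2n^kp_k}{k!\,q^{k+1}},
$$
where $\Theta_{ij}^r$ means $(\Theta_{ij})^r$. Our estimator is
\begin{equation}\label{est}
\hat\beta_k=\Theta\hat\eta'(\Sigma^{-1}+\lambda_kS^{\circ k})^{-1},\qquad \hat\eta=q^{-1/2}\phi\,W .
\end{equation}
This is \eqref{indirect} with $I+\Delta$ in place of $\Delta$, and with $\hat\eta\Theta\hat\eta'$ replaced by an approximation to its conditional mean given $\Y$. For the analysis, we set $\hat\beta_k=0$ outside the event
$$
\mathcal G=\big\{\max_l S_{ll}\leq2,\ \ \|\Y\Y'/q-I_n\|\leq(n/q)^{1/4}\big\},
$$
where $\|\cdot\|$ is the spectral norm. The probability of $\mathcal G$ tends to one in our setting.

\subsection{Related work}
The closest work is that of \citet{mr15}, described above, and that of \citet{cfr13}, who used the inverse regression to exploit an abundance of informative predictors when $q=1$. \citet{cf19} studied partial least squares under abundance. Model \eqref{model} is also a factor model with $q$ factors. The general prediction bounds of \citet{bing21} for factor regression assume at most a multiple of $n/\log n$ factors, whereas we have $q\gg n$. Exact risk calculations with random coefficients are familiar for forward ridge regression \citep{dw18}. We know of no earlier calculation of the optimal risk in \eqref{model} when $\eta_*$ cannot be estimated.

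Several of our ideas have a history. Higher cumulants identify regressions with measurement error \citep{geary42, reiersol50} and mixtures with more sources than sensors \citep{dcc07}. Linearity of conditional means characterizes Normality in many settings \citep{klr73}, yet conditional means given low-dimensional projections are nearly linear \citep{hl93, sl18}. In our problem the linear part of $\bar\eta$ has rank at most $n$, so the risk is decided by the small nonlinear part. We compute that part with the cumulant expansion of \citet{barbour86} and the diagram formula of \citet{gs86}. Risk curves with one step for each polynomial degree also arise in kernel ridge regression \citep{gmmm21, mis22}. \citet{fswy26} estimate the distribution of random regression coefficients by moments from a sublinear number of observations, which is a different target from ours.

\section{Asymptotic Analysis}\label{sec:asy}
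We let $n$, $p$, $\Sigma$, $\Delta$ and $\nu$ depend on $q$. For a constant $K\geq1$, we assume that
\begin{enumerate}
\item[(i)] $\Sigma$ has unit diagonal, and the eigenvalues of $\Sigma$ and $\Delta$ lie in $[1/K,K]$;
\item[(ii)] $|\Delta_{ij}|\leq t_{|i-j|}$ for a fixed summable sequence $t_0,t_1,\ldots$;
\item[(iii)] $\int u^2\exp(u^2/b^2)\,d\nu(u)\leq K$ for some $b\geq1$, which may depend on $q$;
\item[(iv)] $q\to\infty$, $\log q=o(n)$, $n=o(s)$ and $q=o(p)$, where $s=q/b^2$.
\end{enumerate}
For a fixed sub-Gaussian $\nu$, we can take $b$ constant, so that $s\asymp q$. For the sparse coefficients of Section \ref{sec:sparse}, $s$ is proportional to the expected number of nonzero entries in a column of $\eta_*$. Condition (i) implies that $(1+K)^{-k-1}p\leq p_k\leq p$, because $\Theta^{\circ(k+1)}$ is a principal submatrix of a Kronecker power of $\Theta$.

Under these conditions $R(0)\to1$. The next proposition shows that the usual approaches cannot improve on this.

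\begin{prop}\label{prop:fail}
Suppose that (i)--(iv) hold.
(a) The infimum of $E\|\tilde\eta-\eta_*\|_F^2/E\|\eta_*\|_F^2$ over all estimators $\tilde\eta$ tends to one.
(b) Every estimator $\tilde\beta$ of rank at most $n$ has $R(\tilde\beta)\geq1-o(1)$.
(c) If $\nu$ is Normal, then $\Ropt\to1$.
\end{prop}
Part (b) covers every estimator whose columns lie in the row space of $\X$.

To state the main result, let $\mathcal K=\{r\geq1:\kappa_{r+1}\neq0\}$ and define
$$
r_k=q^{-1}E\tr\,(\Sigma^{-1}+\lambda_kS^{\circ k})^{-1},\qquad
d_k=\sum_{r\in\mathcal K,\ r<k}\binom{n+r-1}{r},\qquad
p_k^*=\frac{q^2s^{k-1}}{n^k}.
$$

\begin{thm}\label{thm:main}
Suppose that (i)--(iv) hold. Fix $k\geq1$ and suppose that $p=O(p_k^*)$. Then
$$
r_k-\|\Sigma\|\,d_k/q-o(1)\ \leq\ \Ropt\ \leq\ R(\hat\beta_k)\ =\ r_k+o(1).
$$
In particular, if $d_k=o(q)$, then $\Ropt=r_k+o(1)$ and $\hat\beta_k$ is asymptotically optimal among all estimators.
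\end{thm}
Condition (ii) is used only for the lower bound. The proof expands $\bar\eta$ in terms of decreasing size. The columns of the $r$th term lie in a subspace of $\mathbb{R}^q$ whose dimension is at most about $n^r/r!$. A term with $n^r\ll q$ can therefore help with only a vanishing fraction of the response directions, however large it is. The risk is decided by the first term that reaches a positive fraction.

Our first corollary gives the number of predictors that is needed between the critical sample sizes. It places no upper bound on $p$.

\begin{cor}\label{cor:between}
Suppose that (i)--(iv) hold, $k\geq2$, $|\kappa_{k+1}|\asymp b^{k-1}$, $d_k=o(q)$ and $q=o(n^k)$. Then
$$
\Ropt=q^{-1}\tr\,(\Sigma^{-1}+\lambda_k\Sigma^{\circ k})^{-1}+o(1).
$$
Hence $\Ropt\to0$ if and only if $p/p_k^*\to\infty$, and $\Ropt\to1$ if and only if $p/p_k^*\to0$. When $\Sigma=I$, we have $\Ropt=1/(1+\lambda_k)+o(1)$.
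\end{cor}

The second corollary describes the critical sample sizes. If $\nu$ is fixed, sub-Gaussian and not Normal, then $\mathcal K$ is infinite, because the exponential of a polynomial of degree above two is never a characteristic function \citep{marc39}.

\begin{cor}\label{cor:critical}
Suppose that (i)--(iv) hold with $\Sigma=I$ and with $\nu$ and $b$ fixed. Let $2\leq k<k'$ be consecutive elements of $\mathcal K$, and suppose that $k!\,q/n^k\to\gamma\in(0,\infty)$.
(a) If $\lambda_k\to\lambda<\infty$, then $\Ropt$ converges to the positive solution $r$ of
$$
\gamma\lambda r^2+(1+\lambda-\gamma\lambda)r=1 .
$$
(b) If $\lambda_k\to\infty$ and $\lambda_{k'}\to0$, then $\Ropt\to\max(0,1-1/\gamma)$.
\end{cor}
So throughout the range $q^k\ll p\ll q^{k'+1-k'/k}$, consistent estimation becomes possible at the sharp threshold $n=(k!\,q)^{1/k}$.

The exchange of predictors for observations can be carried as far as $n=1$.

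\begin{prop}\label{prop:fixed}
Fix $q>n\geq1$, $\Sigma$ and $\nu$, suppose that (i) and (iii) hold, and let $p\to\infty$. Then $\Ropt\to0$ if and only if $\nu$ is not Normal.
\end{prop}

These results concern risk averaged over $\eta_*$, and they concern estimators of $\beta_*$, that is, prediction rules that are linear in the new $X$. We make no claim about the worst-case $\eta_*$ or about nonlinear rules.

\section{Examples}
\subsection{Sparse inverse regression}\label{sec:sparse}
Let $\nu$ be the distribution of $\rho^{-1/2}\xi B$, where $\xi$ is standard Normal and $B$ is an independent Bernoulli variable with success probability $\rho\leq1/3$, which may tend to zero. Let $\Sigma$ and $\Delta$ be first-order autoregressive correlation matrices with fixed parameters. Conditions (i)--(iii) hold with $b^2=4/\rho$, so $s=q\rho/4$. The odd cumulants vanish, and
$$
\kappa_4=3(1-\rho)/\rho,\qquad \kappa_6=15(1-\rho)(1-2\rho)/\rho^2 .
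$$
Suppose that (iv) holds. If $n\gg q^{1/3}$, then Corollary \ref{cor:between} applies with $k=3$ and
$$
\lambda_3=\frac{3(1-\rho)^2n^3p_3}{2\rho^2q^4},
$$
so consistency is possible exactly when $p\gg q^2s^2/n^3$. If $q^{1/5}\ll n\ll q^{1/3}$, it is possible exactly when $p\gg q^2s^4/n^5$.

Up to the scaling of $\eta_*$, this is the sparse simulation model of \citet{mr15}. Their scaling amounts to dividing our $\Delta$ by $q\rho$. Reducing $\Delta$ cannot increase the optimal prediction error, so our sufficient conditions for consistency also apply under their scaling.

\subsection{Dense inverse regression}
Let $\nu$ be any fixed sub-Gaussian distribution that is not Normal, and let $n\asymp q^\alpha$ with $0<\alpha<1$. Let $k$ be the smallest element of $\mathcal K$ with $k\alpha\geq1$. If $k\alpha>1$, then Corollary \ref{cor:between} shows that $\Ropt\to0$ if and only if $p\gg q^{k+1}/n^k$. If $k\alpha=1$, discarding observations shows that polynomially many predictors still suffice. Table \ref{tab} lists the first cases. The requirement is discontinuous in $\alpha$. In the symmetric case, for example, it jumps from about $q^3$ to about $q^{13/3}$ as $\alpha$ falls below $1/3$.

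\begin{table}[ht!]
\centering
\caption{\label{tab} The order that $p$ must exceed for consistent estimation of $\beta_*$ when $n\asymp q^\alpha$.}
\begin{tabular}{c|ccc}
\hline
$\alpha$ & $\kappa_3,\ldots,\kappa_6\neq0$ & symmetric, $\kappa_4,\kappa_6\neq0$ & Normal\\
\hline
$(1/2,1)$ & $q^3/n^2$ & $q^4/n^3$ & impossible\\
$(1/3,1/2)$ & $q^4/n^3$ & $q^4/n^3$ & impossible\\
$(1/4,1/3)$ & $q^5/n^4$ & $q^6/n^5$ & impossible\\
$(1/5,1/4)$ & $q^6/n^5$ & $q^6/n^5$ & impossible\\
\hline
\end{tabular}
\end{table}

\subsection{Estimators that use less information}
The estimator \eqref{est} uses $\Sigma$, $\Delta$ and the first $k+1$ cumulants of $\nu$. Some of this information can be dispensed with.

\begin{prop}\label{prop:emp}
Assume the conditions of Theorem \ref{thm:main}.
(a) If $\Sigma^{-1}$ is replaced by $I$ in \eqref{est}, then the risk is at most $K^2r_k+o(1)$.
(b) Let $\Delta=\sigma^2I$. If $w_{lj}$ is computed from the Appell polynomial of the empirical distribution of $x_{l1},\ldots,x_{lp}$, then the risks of \eqref{est} and of the estimator in (a) change by $o(1)$.
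\end{prop}
With both changes, the estimator of order $k$ depends on the model only through the two scalars $\sigma^2$ and $\kappa_{k+1}$.

\appendix
\section{Appendix}
\subsection{Proofs}\label{proofs}
The expected squared error of $\beta'X$ for a new pair $(X,Y)$, given $\eta_*$, is
\begin{equation}\label{pe}
\PE(\beta)=\tr\{(I-\eta_*\beta)'\Sigma(I-\eta_*\beta)\}+\tr(\beta'\Delta\beta),
\end{equation}
and the model error is $\PE(\beta)-\PE(\beta_*)$. Let $\Popt=\inf_{\hat\beta}q^{-1}E\,\PE(\hat\beta)$.

\begin{proof}[Proof of Proposition \ref{prop:bayes}]
The posterior mean of \eqref{pe} is \eqref{pe} with $(\bar\eta,\bar\Delta)$ in place of $(\eta_*,\Delta)$. This is the prediction error in model \eqref{model} with those parameters. It is minimized by the corresponding matrix \eqref{indirect}, and the minimum is the trace of the conditional covariance of $Y$ given $X$ in that model. Thus $\bar\beta$ is optimal and
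\begin{equation}\label{popt}
\Popt=q^{-1}E\tr\,(\Sigma^{-1}+\bar\eta\bar\Delta^{-1}\bar\eta')^{-1}. \qedhere
\end{equation}
\end{proof}

We collect some elementary facts. The letter $C$ denotes constants that do not depend on $q$. Condition (iii) gives $\int|u|^r\,d\nu\leq Cb^{r-2}$ for each fixed $r\geq2$. Since $\nu$ has mean zero, it follows that
\begin{equation}\label{cumbound}
|\kappa_r|\leq Cb^{r-2}.
\end{equation}
Let $a_j$ be the $j$th column of $A$. Taking $\beta=(q/p)\eta_*'$ in \eqref{pe} gives $E\,\PE(\beta_*)\leq K(E\|a_1\|^4+q^2)/p=O(q^2/p)$, so
\begin{equation}\label{rp}
\Ropt=\Popt+O(q/p).
\end{equation}
The same relation holds between $R(\hat\beta)$ and $q^{-1}E\,\PE(\hat\beta)$ for every estimator.

Discarding predictors cannot decrease $\Popt$. Also, $\Popt$ is nondecreasing in $\Delta$ in the positive semidefinite order $\preceq$. Indeed, one can add independent Normal noise to $\X$ to imitate a larger $\Delta$, the expression \eqref{pe} increases with $\Delta$, and randomized estimators do not improve on $\bar\beta$. Finally, with $\|\cdot\|_*$ the nuclear norm, positive semidefinite matrices $J_1$ and $J_2$ satisfy
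\begin{equation}\label{lip}
|\tr(\Sigma^{-1}+J_1)^{-1}-\tr(\Sigma^{-1}+J_2)^{-1}|\leq K^2\|J_1-J_2\|_* .
\end{equation}

Under (i) and (iv), $P(\mathcal G)\to1$. The first inequality in $\mathcal G$ follows from a chi-squared tail bound and $\log q=o(n)$. For the second, $\Y'u\sim N_q(0,\Sigma)$ for each unit vector $u$, so Bernstein's inequality and a $1/4$-net of the unit sphere give $\|\Y\Y'/q-I\|=O_P\{(n/q)^{1/2}\}$.

The next three lemmas assume (i), (iii) and (iv), but not (ii). In these lemmas and in the proof of Theorem \ref{thm:main}, we condition on a value of $\Y$ in $\mathcal G$, and all bounds are uniform over such values. For a scalar random variable, $\|\cdot\|_r$ is the $L_r$ norm. Put $\epsilon=(n/q)^{1/2}$, so that $b\epsilon=(n/s)^{1/2}\to0$. Let $U=q^{-1/2}\Y$ and let $y_l$ be the $l$th column of $n^{-1/2}\Y$. Then $y_l'y_m=S_{lm}$, the $l$th column of $U$ is $\epsilon y_l$, $\|U\|^2\leq2$, and
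$$
\X=UA+Z,
$$
where $Z$ is independent of $A$ and has independent $N_p(0,\Delta)$ rows. We write $e_j$ for the $j$th coordinate vector in $\mathbb{R}^p$.

\begin{lem}\label{lem:diagram}
The variables $x_{lj}$ and $w_{lj}$ have bounded moments of every order, and $\|w_{lj}-H_k(x_{lj};S_{ll}\Theta_{jj})\|_2\to0$, uniformly in $l$ and $j$. If $(X,Y)$ is a new pair, then
\begin{align}
E(W\Theta A')&=k!\,\phi\,p_kS^{\circ k},\label{d1}\\
\|E(W\Theta W')-k!\,p_kS^{\circ k}\|_*&=o(pq),\label{d2}\\
\|E\cov(W\Theta X\mid Y)-k!\,p_kS^{\circ k}\|_*&=o(pq).\label{d3}
\end{align}
\end{lem}

\begin{proof}
For $l\geq1$, let $h_l=U'y_l$. Its entries are $\epsilon S_{lm}$, so $\|h_l\|_\infty\leq2\epsilon$, and $\|h_l\|\leq2$. Let $h_0=q^{-1/2}Y$ and $x_{0j}=(\Theta X)_j$, and set $S_{00}=1$ and $S_{0l}=S_{l0}=0$. Given $Y$, each $x_{lj}$ with $l\geq0$ is the sum of $h_l'A\Theta e_j$ and a centered Normal term. These Normal terms are jointly Normal and independent of $A$. Since $\Theta(I+\Delta)\Theta=\Theta$, the joint cumulants given $Y$ are
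\begin{align}
\cov(x_{lj},x_{mi})&=S_{lm}\Theta_{ji}+(h_l'h_m-S_{lm})(\Theta^2)_{ji},\label{c2}\\
\operatorname{cum}(x_{l_1j_1},\ldots,x_{l_rj_r})&=\kappa_r\Big(\sum_{m=1}^q\prod_{u=1}^rh_{l_um}\Big)\Big(\sum_{i=1}^p\prod_{u=1}^r\Theta_{j_ui}\Big),\quad r\geq3.\label{cr}
\end{align}
For $l,m\geq1$, we have $h_l'h_m-S_{lm}=y_l'(UU'-I)y_m$. So for $l\geq1$, the variance of $x_{lj}$ is $S_{ll}\Theta_{jj}+o(1)$, and by \eqref{cumbound} its $r$th cumulant is $O\{(b\epsilon)^{r-2}\}$ for $r\geq3$. This proves the first sentence of the lemma.

Let $\Lambda$ be the cumulant generating function of $\nu$. Independence gives $E(a_{mi}e^{tx_{lj}})/Ee^{tx_{lj}}=\Lambda'(t\epsilon S_{lm}\Theta_{ji})$. Differentiating $k$ times at zero gives $E(w_{lj}a_{mi})=\kappa_{k+1}(\epsilon S_{lm}\Theta_{ji})^k$. Multiplying by $\Theta_{ji}$ and summing over $j$ and $i$ proves \eqref{d1}.

For \eqref{d3} we use the following diagram formula \citep{gs86}. To find the expectation of a product of Appell polynomials, represent a factor of degree $r$ by a row of $r$ copies of its argument. Then sum, over all partitions of the copies in which no block lies within one row, the product of the joint cumulants of the blocks.

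For $\cov(w_{lj}x_{0j},w_{mi}x_{0i}\mid Y)$ there are two left rows, consisting of $k$ copies of $x_{lj}$ and one copy of $x_{0j}$, and two corresponding right rows. Subtracting the product of the means leaves the partitions in which some block crosses from left to right. Expand each block using \eqref{c2} or \eqref{cr}. This gives a bounded number of terms, each a product over blocks of factors $F_{lm}G_{ji}$, where $G$ is the part that involves $\Theta$. Call a factor leading if it comes from the first summand in \eqref{c2}. A leading factor vanishes unless its block pairs $x_{lj}$ with $x_{mi}$, or $x_{0j}$ with $x_{0i}$. Hence the terms with only leading factors add up to $k!\,S_{lm}^k\Theta_{ji}^{k+1}$, whose sum over $j$ and $i$ is $k!\,p_kS_{lm}^k$.

Consider any other nonzero term. For a crossing block with $r$ left and $r'$ right members, $G$ is $\Theta$ or $\Theta^{\circ r}\Theta^{\circ r'}$, so $\|G\|\leq1$. For a block on one side, $G_{ji}$ depends on one index only and is at most one in absolute value. The spectral norm is submultiplicative under entrywise products, and some block crosses. Therefore the entrywise product of the matrices $G$ has spectral norm at most one, and its entries sum to at most $p$ in absolute value.

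Say that a $q$ by $q$ matrix $F$ has size at most $c$ if $F_{lm}=f_l'g_m$ for vectors with $\max_l\|f_l\|\max_m\|g_m\|\leq c$. Such a matrix has $\|F\|_*\leq qc$, and taking tensor products shows that these bounds multiply under entrywise products. Let
$$
\delta=b\max_{l\geq0}\|h_l\|_\infty+\max_{l\geq1}|h_l'h_0|+\big|\|h_0\|^2-1\big|+\|UU'-I\|.
$$
Every moment of $\delta$ tends to zero, by Normal tail bounds and $\log q=o(s)$. In a leading factor, $F$ has size at most $2$. In a factor from the second summand of \eqref{c2}, it has size at most $2\delta$. The entrywise product of $r$ of the vectors $h_l$ has Euclidean norm at most $(2+\delta)(\delta/b)^{r-1}$, and for $r\geq2$ it has $\ell_1$ norm at most $(2+\delta)^2(\delta/b)^{r-2}$. By \eqref{cumbound}, a block with $r\geq3$ members, crossing or not, therefore has an $F$ of size at most $C(2+\delta)^2\delta^{r-2}$.

After summation over $j$ and $i$, each term with a factor that is not leading thus has nuclear norm at most $Cpq\,\delta(1+\delta)^C$. Taking expectations proves \eqref{d3}. The same argument proves \eqref{d2}: there are only the two rows for $w_{lj}$ and $w_{mi}$, and every term has the additional factor $\Theta_{ji}$.
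\end{proof}

Let $M=(m_{lj})=E(A\mid\X)$ and let $f$ be the density of $\X$, which is smooth and positive. Let $\partial_{lj}$ denote differentiation in the direction $y_le_j'$, and define
$$
B_{lj}^{(r)}=\{(-\partial_{lj})^rf\}(\X)/f(\X).
$$
The variable $\zeta=y_l'Z\Delta^{-1}e_j$ is Normal with variance $\tau^2=S_{ll}(\Delta^{-1})_{jj}\leq2K$. Differentiating the Normal density under the integral that defines $f$ gives $B_{lj}^{(r)}=E\{H_r(\zeta;\tau^2)\mid\X\}$. Hence $B_{lj}^{(r)}$ has bounded moments of every order.

\begin{lem}\label{lem:expand}
For each fixed $k\geq0$ and all large $q$,
$$
\Big\|m_{lj}-\sum_{r=1}^k\frac{\kappa_{r+1}\epsilon^r}{r!}B_{lj}^{(r)}\Big\|_2\leq Cb^k\epsilon^{k+1}.
$$
\end{lem}

\begin{proof}
Let $\psi$ be a bounded measurable function with $\|\psi(\X)\|_2\leq1$, and put
$$
F(t)=E\,\psi\{\X+(t-a_{lj})\epsilon y_le_j'\}.
$$
The matrix $\X-a_{lj}\epsilon y_le_j'$ is independent of $a_{lj}$, so
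\begin{equation}\label{f1}
\int tF(t)\,d\nu(t)=E\{m_{lj}\psi(\X)\}.
\end{equation}
Shifting the mean of $Z$, conditionally on $A$, gives
$$
F(t)=E[\psi(\X)L\{\epsilon(t-a_{lj})\}],\qquad L(u)=\exp(u\zeta-u^2\tau^2/2).
$$
For fixed $u$, we have $L^{(r)}(u)=H_r(\zeta-u\tau^2;\tau^2)L(u)$ and
$$
E\{L^{(r)}(u)^2\}=e^{u^2\tau^2}E\{H_r(\zeta+u\tau^2;\tau^2)^2\}\leq Ce^{2u^2\tau^2}.
$$
Once $4\tau^2b^2\epsilon^2\leq1$, the Cauchy--Schwarz inequality and (iii) therefore give
\begin{equation}\label{f2}
|F^{(r)}(t)|\leq C\epsilon^r\exp\{t^2/(2b^2)\}.
\end{equation}
Next, $\int F(t+u)\,d\nu(t)=\int\psi(z)f(z-u\epsilon y_le_j')\,dz$. Differentiating at $u=0$, as \eqref{f2} permits, gives
\begin{equation}\label{f3}
\int F^{(r)}\,d\nu=\epsilon^rE\{B_{lj}^{(r)}\psi(\X)\}.
\end{equation}

By the recursion between moments and cumulants, the linear functional
$$
\ell(F)=\int tF(t)\,d\nu(t)-\sum_{r=1}^k\frac{\kappa_{r+1}}{r!}\int F^{(r)}\,d\nu
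$$
vanishes on polynomials of degree at most $k$. We may therefore subtract from $F$ its Taylor polynomial of degree $k$ at zero. By \eqref{f2}, the $r$th derivative of the remainder is bounded by $C\epsilon^{k+1}|t|^{k+1-r}\exp\{t^2/(2b^2)\}$ for $0\leq r\leq k$. Condition (iii) gives $\int|t|^i\exp\{t^2/(2b^2)\}\,d\nu\leq Cb^{\max(i-2,0)}$ for $i\geq1$. With \eqref{cumbound}, we obtain
$$
|\ell(F)|\leq C\epsilon^{k+1}\Big\{b^k+\sum_{r=1}^kb^{r-1}b^{\max(k-1-r,0)}\Big\}\leq Cb^k\epsilon^{k+1}.
$$
By \eqref{f1} and \eqref{f3}, $\ell(F)$ is the inner product of $\psi(\X)$ with the variable in the lemma. Taking the supremum over $\psi$ completes the proof.
\end{proof}

The next lemma replaces $B_{lj}^{(k)}$ by its Normal counterpart. It does not require the joint distribution of $\X$ to be close to Normal.

\begin{lem}\label{lem:score}
For each fixed $k\geq1$, $\sum_{l,j}\|B_{lj}^{(k)}-w_{lj}\|_2^2=o(pq)$.
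\end{lem}

\begin{proof}
Let $P=-\nabla f(\X)/f(\X)$. Then $P=E(Z\Delta^{-1}\mid\X)=(\X-UM)\Delta^{-1}$, so $E\|P\|_F^2\leq Knp$. Also $B_{lj}^{(1)}=y_l'Pe_j$. Lemma \ref{lem:expand} with $k=1$ gives $M=U'P+V_1$, where $E\|V_1\|_F^2\leq Cpqb^2\epsilon^4=o(np)$. Substituting this in $P\Delta=\X-UM$ gives
$$
P-\X\Theta=-\{(UU'-I)P+UV_1\}\Theta,
$$
so $E\|P-\X\Theta\|_F^2=o(np)$. Since $\|\Y\|^2/n\leq2q/n$,
\begin{equation}\label{base}
\sum_{l,j}\|B_{lj}^{(1)}-x_{lj}\|_2^2=o(pq).
\end{equation}

Fix $(l,j)$ and write $\partial=\partial_{lj}$, $B_r=B_{lj}^{(r)}$, $G_r=H_r(x_{lj};S_{ll}\Theta_{jj})$ and $D_r=B_r-G_r$. Because $\partial x_{lj}=S_{ll}\Theta_{jj}$, we have the recursions
$$
B_{r+1}=B_1B_r-\partial B_r,\qquad G_{r+1}=G_1G_r-\partial G_r .
$$
They show that $D_r$ and $\partial D_r$ have bounded moments of every order, and that
$$
D_{r+1}=B_1D_r-\partial D_r+D_1G_r .
$$
For $\Phi=D_rD_{r+1}$, both $\Phi f$ and $\partial(\Phi f)$ are integrable, so integration by parts gives $E(B_1\Phi)=E(\partial\Phi)$. Multiplying the last display by $D_{r+1}$ and taking expectations, we get
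$$
\|D_{r+1}\|_2^2=E(D_r\,\partial D_{r+1})+E(D_1G_rD_{r+1})\leq C(\|D_r\|_2+\|D_1\|_2).
$$
Average over $(l,j)$ and apply the Cauchy--Schwarz inequality. Induction from \eqref{base} shows that the average of $\|D_k\|_2^2$ tends to zero. By Lemma \ref{lem:diagram}, we can replace $G_k$ by $w_{lj}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Q=(\Sigma^{-1}+\lambda_kS^{\circ k})^{-1}$. The traces in \eqref{popt} and in $r_k$ are at most $q$, and $\PE(0)=q$. So the complement of $\mathcal G$ contributes $o(1)$ to each quantity in the theorem. By \eqref{rp}, it is enough to bound prediction errors. Put $\bar\phi=b^{k-1}\epsilon^k$. By \eqref{cumbound} and $p=O(p_k^*)$,
\begin{equation}\label{scale}
|\phi|\leq C\bar\phi,\qquad p\bar\phi^2=O(q).
\end{equation}

\emph{The risk of $\hat\beta_k$.} We have $\hat\beta_k'X=QT$, where $T=q^{-1/2}\phi W\Theta X$. By \eqref{d1}, $E(T\mid Y)=\lambda_kS^{\circ k}Y$. By \eqref{d3} and \eqref{scale},
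$$
\|E\cov(T\mid Y)-\lambda_kS^{\circ k}\|_*=o(q).
$$
Since $I-\lambda_kQS^{\circ k}=Q\Sigma^{-1}$ and $\|Q\|\leq K$,
\begin{equation}\label{upper}
E\|Y-QT\|^2=\tr(Q\Sigma^{-1}Q)+\lambda_k\tr(QS^{\circ k}Q)+o(q)=\tr Q+o(q).
\end{equation}
Thus $R(\hat\beta_k)=r_k+o(1)$.

\emph{The lower bound for block diagonal $\Delta$.} Suppose that $\Delta$ is block diagonal with blocks of bounded size. Lemmas \ref{lem:expand} and \ref{lem:score}, with \eqref{scale}, give
$$
M=M_0+\phi W+V,\qquad E\|V\|_F^2=o(pq\bar\phi^2)=o(q^2),
$$
where $M_0$ has entries $\sum_{1\leq r<k}\kappa_{r+1}\epsilon^rB_{lj}^{(r)}/r!$. For fixed $j$ and $\X$, $B_{lj}^{(r)}$ is the value at $y_l$ of a homogeneous polynomial of degree $r$ on $\mathbb{R}^n$ that does not depend on $l$. These polynomials form a space of dimension $\binom{n+r-1}{r}$. Hence the columns of $M_0$ lie in a subspace $\mathcal L$ of $\mathbb{R}^q$ that does not depend on $\X$ and has dimension at most $d_k$.

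Define
$$
J=q^{-1}E(M\bar\Delta^{-1}M'),\qquad J_0=q^{-1}E\{(M-M_0)\bar\Delta^{-1}(M-M_0)'\}.
$$
The quadratic form of $J-J_0$ vanishes on $\mathcal L^\perp$, so the positive part $J_+$ of $J-J_0$ has rank at most $d_k$. Adding $J_+$ to $\Sigma^{-1}+J_0$ lowers its inverse by a matrix of rank at most $d_k$ and norm at most $\|\Sigma\|$. The trace of the inverse is convex and decreasing, so Jensen's inequality gives
\begin{equation}\label{jensen}
E\tr(\Sigma^{-1}+\bar\eta\bar\Delta^{-1}\bar\eta')^{-1}
\geq\tr(\Sigma^{-1}+J)^{-1}
\geq\tr(\Sigma^{-1}+J_0)^{-1}-\|\Sigma\|d_k .
\end{equation}

It remains to find $J_0$. Columns of $A$ in different blocks are independent given $\X$, so $\bar\Delta$ is block diagonal. Let $m_j$ be the $j$th column of $M$. For $i$ and $j$ in the same block,
$$
(\bar\Delta-I-\Delta)_{ij}=E\{q^{-1}a_i'\Sigma a_j-1(i=j)\mid\X\}-q^{-1}m_i'\Sigma m_j .
$$
The variable inside the conditional expectation has mean zero and variance $O(b^2/q)=o(1)$. Lemma \ref{lem:expand} with $k=0$ gives $E\|m_j\|^2\leq Cq\epsilon^2$. So each block of $\bar\Delta-I-\Delta$ tends to zero in mean, uniformly over blocks. Since $\bar\Delta\succeq\Delta$, the blocks of $\bar\Delta^{-1/2}-\Theta^{1/2}$ are bounded, and they tend to zero in $L_4$, again uniformly. The entries of $W$ have bounded fourth moments, so
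$$
E\|W(\bar\Delta^{-1/2}-\Theta^{1/2})\|_F^2=o(pq).
$$
Let $\Xi_0=q^{-1/2}(M-M_0)\bar\Delta^{-1/2}$ and $\Xi_1=q^{-1/2}\phi W\Theta^{1/2}$. We have shown that $E\|\Xi_0-\Xi_1\|_F^2=o(q)$, and $E\|\Xi_1\|_F^2=O(q)$ by \eqref{scale}. The Cauchy--Schwarz inequality gives $\|E(\Xi_0\Xi_0')-E(\Xi_1\Xi_1')\|_*=o(q)$. With \eqref{d2}, this gives $\|J_0-\lambda_kS^{\circ k}\|_*=o(q)$. The lower bound now follows from \eqref{popt}, \eqref{lip} and \eqref{jensen}.

\emph{The lower bound under (ii).} Fix an integer $N$ and divide the predictors into consecutive blocks of length $N$, with a shorter last block if necessary. Write $\Delta=D+\Gamma$, where $D$ is the block diagonal part. Let $F$ be diagonal with $F_{ii}=\sum_j|\Gamma_{ij}|$. Then $\|F\|\leq C$ and
$$
p^{-1}\tr F\leq\theta_N=2\sum_{m\geq1}t_m\min(1,m/N),
$$
where $\theta_N\to0$ as $N\to\infty$. In this step $C$ does not depend on $N$. Diagonal dominance gives $-F\preceq\Gamma\preceq F$. Hence $\Gamma=F^{1/2}\Gamma_0F^{1/2}$ for a symmetric $\Gamma_0$ with $\|\Gamma_0\|\leq1$, and so $\Gamma^2\preceq\|F\|F$. Therefore
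$$
\Delta^{-1}=D^{-1}+D^{-1}(\Gamma\Delta^{-1}\Gamma-\Gamma)D^{-1}\preceq D^{-1}+CD^{-1}FD^{-1}.
$$
Let $\tilde\Delta$ be the inverse of the right side. It is block diagonal, it satisfies $C^{-1}I\preceq\tilde\Delta\preceq\Delta$, and $\|\tilde\Delta-\Delta\|_F^2\leq Cp\theta_N$. Use tildes for quantities computed from $\tilde\Delta$. The entries of $\Theta$ and $\tilde\Theta$ are at most one in absolute value, so
$$
|\tilde p_k-p_k|\leq(k+1)\|\tilde\Theta-\Theta\|_F(\|\Theta\|_F+\|\tilde\Theta\|_F)\leq Cp\theta_N^{1/2}.
$$
By \eqref{scale}, $|\tilde\lambda_k-\lambda_k|\leq C\theta_N^{1/2}$. Since $\tr S^{\circ k}$ has mean $O(q)$, \eqref{lip} gives $|\tilde r_k-r_k|\leq C\theta_N^{1/2}$. Monotonicity in $\Delta$ and the block diagonal case now give
$$
\Popt\geq\tilde\Popt\geq r_k-\|\Sigma\|d_k/q-C\theta_N^{1/2}-o(1).
$$
Letting $q\to\infty$ and then $N\to\infty$ completes the proof.
\end{proof}

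\begin{proof}[Proof of Proposition \ref{prop:fail}]
On $\mathcal G$, Lemma \ref{lem:expand} with $k=0$ gives $E(m_{lj}^2\mid\Y)\leq Cn/q$. Elsewhere this conditional mean is at most one. So $E\|\bar\eta\|_F^2=o(E\|\eta_*\|_F^2)$, which proves (a). If $\beta$ has rank at most $n$ and $\Pi$ is the orthogonal projection onto its null space, then \eqref{pe} gives
\begin{equation}\label{rank}
\PE(\beta)\geq\tr(\Pi\Sigma)\geq\max\{q-Kn,\ (q-n)/K\}.
\end{equation}
With \eqref{rp}, this proves (b). If $\nu$ is Normal, then given $\Y$, the projection of the columns of $A$ onto the null space of $\Y$ is independent of $\X$. So $\bar\eta$ and $\bar\beta$ have rank at most $n$, and (c) follows from (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:between}]
The assumptions give $\lambda_k\asymp p/p_k^*$. By passing to subsequences, we may suppose that $\lambda_k$ is bounded or tends to infinity. Since $k\geq2$,
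$$
E\|S^{\circ k}-\Sigma^{\circ k}\|_F^2\leq C\sum_{l,m}\big(\Sigma_{lm}^{2k-2}/n+n^{-k}\big)\leq C(q/n+q^2/n^k)=o(q).
$$
Thus $E\|S^{\circ k}-\Sigma^{\circ k}\|_*=o(q)$, and Theorem \ref{thm:main} and \eqref{lip} prove the formula for bounded $\lambda_k$.

The eigenvalues of $\Sigma^{\circ k}$ lie in $[K^{-k},K^k]$. So the normalized trace in the corollary is at most $C/\lambda_k$; it tends to zero exactly when $\lambda_k\to\infty$, and to one exactly when $\lambda_k\to0$. If $\lambda_k\to\infty$, fix $L>0$ and keep only the first $\lfloor Lp_k^*\rfloor$ predictors. Conditions (i)--(iv) still hold, because $p_k^*/q=(q/s)(s/n)^k\to\infty$. The bounded case gives $\limsup\Popt\leq C/L$. Since $L$ is arbitrary, $\Ropt\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:critical}]
Let $\Psi$ be the $\binom nk$ by $q$ matrix whose $l$th column lists the products of $k$ distinct entries of the $l$th column of $\Y$. Expanding $S_{lm}^k$ shows that $S^{\circ k}-k!\,n^{-k}\Psi'\Psi$ is positive semidefinite. Its expected trace is $q\{ES_{11}^k-k!\,n^{-k}\binom nk\}=o(q)$.

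Theorem 1.5 of \citet{bvz21} applies to matrices with independent columns of this form, built from independent standardized variables with bounded fourth moments, when $k=o(n^{1/3})$ and $\binom nk/q\to1/\gamma$. It states that the spectral distribution of $\Psi\Psi'/q$ converges almost surely to the Marchenko--Pastur law with parameter $1/\gamma$. Equivalently, that of $k!\,n^{-k}\Psi'\Psi$ converges to the Marchenko--Pastur law $\mu_\gamma$ with parameter $\gamma$ and mean one. Here $d_k=O(n^{k-1})=o(q)$, so in case (a), Theorem \ref{thm:main} and \eqref{lip} give
$$
\Ropt\to r(\lambda)=\int(1+\lambda x)^{-1}\,d\mu_\gamma(x).
$$
The Marchenko--Pastur equation reads $1/r=1+\lambda/(1+\gamma\lambda r)$, which proves (a).

As $\lambda\to\infty$, $r(\lambda)$ decreases to $\mu_\gamma(\{0\})=\max(0,1-1/\gamma)$. Discarding predictors as in the previous proof, and applying (a) along subsequences, gives the upper bound in (b). For the lower bound, apply Theorem \ref{thm:main} at order $k'$. Since $\lambda_{k'}\to0$, we have $p=o(p_{k'}^*)$ and $r_{k'}\to1$, while $d_{k'}/q\to1/\gamma$.
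\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
If $\nu$ is Normal, then $\bar\beta$ has rank at most $n$, so \eqref{rp} and \eqref{rank} give $\liminf\Ropt>0$.

Suppose that $\nu$ is not Normal. By monotonicity we may take $\Delta=KI$. Condition on $\Y$. Then $\bar\Delta$ is diagonal and the pairs $(m_j,\bar\Delta_{jj})$ are independent and identically distributed. So $(q/p)\bar\eta\bar\Delta^{-1}\bar\eta'$ converges almost surely to $E(m_1m_1'/\bar\Delta_{11})$. By \eqref{popt} and bounded convergence, it is enough to show that this limit is nonsingular for almost every $\Y$.

If $c$ is in its null space, then $c'm_1=0$ almost surely, so $E\{c'a_1\exp(t\X_{11})\}=0$ for all real $t$. Dividing by $E\exp(t\X_{11})$ gives $\sum_lc_l\Lambda'(tU_{1l})=0$. Comparing Taylor coefficients gives $\sum_lc_lU_{1l}^r=0$ for every $r$ in the infinite set $\mathcal K$. Almost surely, the numbers $|U_{1l}|$ are distinct and positive. If $c\neq0$, then the term with the largest $|U_{1l}|$ among those with $c_l\neq0$ dominates the sum as $r\to\infty$. This is a contradiction, so $c=0$.
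\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:emp}]
Condition on a value of $\Y$ in $\mathcal G$. For (a), let $Q_1=(I+\lambda_kS^{\circ k})^{-1}$. The calculation in \eqref{upper} gives
$$
E\|Y-Q_1T\|^2=\tr(Q_1\Sigma Q_1)+\lambda_k\tr(Q_1S^{\circ k}Q_1)+o(q)\leq K\tr Q_1+o(q),
$$
and $Q_1\preceq KQ$.

For (b), the variables $x_{l1},\ldots,x_{lp}$ are independent and identically distributed, with bounded moments. Appell coefficients are polynomials in the moments. So the empirical and population polynomials differ by $\sum_{r=0}^{k-1}c_{lr}x^r$, where $\|c_{lr}\|_4=O(p^{-1/2})$. The $l$th entry of $T$ changes by
$$
q^{-1/2}\phi\sum_{r=0}^{k-1}c_{lr}\sum_{j=1}^px_{lj}^rx_{0j},
$$
with $x_{0j}=X_j/(1+\sigma^2)$ as in Lemma \ref{lem:diagram}. The terms of the inner sum have bounded fourth moments. Given $Y$, they are independent, with mean $q^{-1/2}\mu'Y/(1+\sigma^2)$, where $\mu=E(x_{l1}^ra_1)$. Bessel's inequality gives $\|\mu\|\leq C$. By the Marcinkiewicz--Zygmund inequality, the inner sum has $L_4$ norm $O(pq^{-1/2}+p^{1/2})$. Since $q^{-1/2}\phi=O(p^{-1/2})$ by \eqref{scale}, each entry of $T$ changes by $O(q^{-1/2}+p^{-1/2})$ in $L_2$. The matrices $Q$ and $Q_1$ have bounded norms, so both risks change by $o(1)$.
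\end{proof}

\end{document}
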